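# MULTI LEVEL LINKAGE IN POLYNOMIAL TIME FOR OBJECTIVES WITH FEW CONVEX PIECES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi level clustering method for global optimization over the $n$-dimensional cube is described whose cost is polynomial in $n$. Sample points are linked by comparing the distributions of the Metropolis runs that start from them. Suppose that each level (for instance, a multiple of the objective function) is Lipschitz and lies within 1 of a minimum of $W$ unknown convex Lipschitz functions. Then, with high probability, the method reaches any given set that is reached with probability $1/2$ by some rule for selecting the starting points and levels of $B$ runs, even a rule that knows the objective function. Both use runs of the same length, which must exceed a polynomial in $n$, $W$, $B$ and the Lipschitz constant. Without convexity the method may report failure, but a regular stop carries the same guarantee. A geometric condition for success is derived, together with an example in which Multistart and repeated annealing need exponential time and the new method does not.

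## 1. INTRODUCTION

We consider the problem

$$\min\{f(x): x\in S\},\qquad S=[0,1]^n, \tag{1}$$

where only function values of $f$ are available. Multi Level Single Linkage [Rinnooy Kan & Timmer 1985] draws a uniform sample and starts a local search from the points that have no better point nearby. For a suitable critical distance, it finds all local minima with finitely many searches. Its authors end with two problems. The first is the dimension: distances between uniform points carry little information until the sample is exponentially large, although the number of minima and the sizes of their regions of attraction need not depend on $n$. The second is to let the sampling distribution adapt to earlier results while retaining a justified stopping rule. We address both problems with one method.

Let $|\cdot|$ be the maximum norm. We are given *levels* $V_1,\dots,V_T:S\to\mathbb R$, each $\Lambda$-Lipschitz ($\Lambda\ge1$) and each computable from one evaluation of $f$. The usual choices are $V_t=\beta_tf$ and the softened level sets $V_t=\beta(f-y_t)^+$. The role of the number of local minima is played by $W$ in the following condition.

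**Condition C(W).** For every $t$ there are at most $W$ convex $\Lambda$-Lipschitz functions $g_{t,i}$ such that $|V_t-\min_i g_{t,i}|\le1$ on $S$.

Both choices of levels satisfy C(W) if $f$ is a minimum of $W$ convex Lipschitz functions. The pieces are unknown to the method. They may overlap, and they may differ in shape and depth.

A *run* at level $t$ is a Metropolis walk for $e^{-V_t}$ of duration about $\tau$. A *$B$-strategy* starts from a sample consisting of one given point $x_0$. It then selects, $B$ times, a sample point and a level, performs a run, and adds the end point to the sample. The selections may depend on the past and on complete knowledge of $f$. Annealing schedules, restarts, tempering and resampled populations are all strategies in this sense, provided that they move their points by such runs.

Our main result (Theorem 4) is that, under C(W), this knowledge is worth only a polynomial factor. If some $B$-strategy reaches a set $A$ with probability $1/2$, then our method reaches $A$ with probability $1-\delta$. Its cost is $\tau$ times a polynomial in $n,\Lambda,W,T,B$ and $\log(1/\delta)$. It selects at most $W\lceil\log_2(32WB)\rceil$ points per level, whatever the dimension, and then stops by itself. If C(W) fails, the method may report an overflow, but the probability that it stops regularly and misses $A$ is still at most $\delta$.

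The theorem requires $\tau$ to exceed a polynomial in $n,\Lambda,W,B$. (With very short runs, a strategy that knows $f$ could simply steer to the answer.) Moreover, C(W) alone cannot guarantee that (1) is solved. The functions $\min\{0,|x-c|-1/4\}$ with $c\in\{1/4,3/4\}^n$ have two pieces, and they force any method to search $2^n$ disjoint cubes.

Later linkage methods, such as those of [Locatelli & Schoen 1999], retain the use of distances. [Žilinskas et al. 2021] save work in high dimension by terminating descents early. The closest complexity results concern populations of random walks. The bound of [Aldous & Vazirani 1994] depends on an imbalance parameter of a tree, which can be exponential. The bounds for tempering and sequential Monte Carlo require components of one common shape [Ge et al. 2018], or require the relevant modes to keep a substantial share of the *total* Gibbs mass at every level [Woodard et al. 2009a; Mathews & Schmidler 2024; Lee & Santana-Gijzen 2024]. When this persistence fails, tempering can be exponentially slow [Woodard et al. 2009b]. [Lee & Santana-Gijzen 2025] avoid persistence, but need a warm start in each mode. We need neither. By Theorem 5, it is enough that the optimal well keeps a substantial share of a nearly isolated *group* of wells. Its share of the total may be exponentially small.

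Section 2 describes the method and analyzes it under the assumption that a certain linkage test can be carried out. Section 3 implements that test in polynomial time. Section 4 contains the geometric condition, a comparison with other methods, and concluding remarks.

## 2. THE MULTI LEVEL METHOD

We first define the runs. Throughout, $\|\cdot\|$ is the total variation norm, which is the $L^1$ norm for densities, and all sets and selection rules are measurable.

For $0<s\le1/8$, let $k_s(z,\cdot)$ be the density obtained by adding a uniform vector of $[-s,s]^n$ to $z$ and reflecting in the faces of $S$. The function $k_s$ is symmetric, is at most $s^{-n}$, and vanishes for $|z-z'|>s$. It satisfies $\|k_s(z,\cdot)-k_s(z',\cdot)\|\le n|z-z'|/s$.

Call $F:S\to(0,\infty)$ *$s$-regular* if $\log F$ is $1/(8s)$-Lipschitz. The Metropolis kernel $M$ of such a function has accepted moves with density

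$$a(z,z')=k_s(z,z')\min\{1,F(z')/F(z)\},$$

and otherwise stays put. Since $e^{-1/8}\ge7/8$ and $v\mapsto\min\{1,e^v\}$ is 1-Lipschitz,

$$\int a(z,w)\,dw\ge\frac78,\qquad \|a(z,\cdot)-a(z',\cdot)\|\le\frac{2n|z-z'|}{s}. \tag{2}$$

In particular,

$$\int\min\{a(z,w),a(z',w)\}\,dw\ge\frac12\quad\text{if }|z-z'|\le\frac{s}{8n}. \tag{3}$$

Steps are taken at the times of a Poisson process of rate 1, so that the kernel for time $r$ is $P^r=e^{r(M-I)}$. A *run of length $\tau$* has a duration that is uniform on $[\tau,2\tau]$. Its kernel is $R=\tau^{-1}\int_\tau^{2\tau}P^r\,dr$, and its expected cost is $O(\tau)$ evaluations. The run $R_t$ at level $t$ uses $F=e^{-V_t}$ and $s=1/(8\Lambda)$.

For each level the method keeps a list $\mathcal L_t$ of *leaders*. A point need not become a leader if everything that a run from it can do is already being done by the leaders together. This is measured by the *excess*

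$$\operatorname{exc}_t(x,\mathcal L)=\Big\|\Big(R_t(x,\cdot)-\sum_{l\in\mathcal L}R_t(l,\cdot)\Big)^+\Big\|=\sup_A\Big(R_t(x,A)-\sum_{l\in\mathcal L}R_t(l,A)\Big). \tag{4}$$

The idea of grouping points by the laws of their trajectories also appears in [Jones-McCormick 2026]. The leaders resemble the policy covers of [Du et al. 2019].

The input consists of positive integers $W,B$ and a number $\delta\in(0,1/2)$. Put

$$\eta=\frac1{32B},\qquad K=W\Big\lceil\log_2\frac W\eta\Big\rceil,\qquad \varepsilon=\frac{\eta}{K+1},\qquad N_0=\Big\lceil\frac{\log(2B/\delta)}{2\eta}\Big\rceil. \tag{5}$$

**Multi Level Likelihood Linkage**

- **Step 1.** Let the sample be $\{x_0\}$, and let all lists $\mathcal L_t$ be empty.
- **Step 2.** If every pair $(x,t)$ of a sample point and a level has been examined, return the sample (*regular stop*). Otherwise take an unexamined pair and compute an estimate $\hat E$ of $\operatorname{exc}_t(x,\mathcal L_t)$.
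- **Step 3.** If $\hat E\le4\eta$, then $x$ is *linked* at level $t$. Go to Step 2.
- **Step 4.** If $\mathcal L_t$ has $K$ elements, stop (*overflow*). Otherwise add $x$ to $\mathcal L_t$, add $N_0$ fresh independent draws from $R_t(x,\cdot)$ to the sample, and go to Step 2.

The sample never has more than $1+TKN_0$ points. We call an estimate *sound* if $\operatorname{exc}\le\hat E+2\eta$, and *sharp* if $\hat E\le\operatorname{exc}+2\eta$. Reliability depends on soundness only.

**THEOREM 1.** Suppose that the sample of some $B$-strategy meets $A$ with probability at least $1/2$. Then the probability that all estimates are sound, the method stops regularly, and its sample misses $A$ is at most $\delta/2$.

**PROOF.** Put $A_0=A$ and

$$A_{j+1}=A_j\cup\{x:\max_tR_t(x,A_j)\ge8\eta\}.$$

Suppose that $x_0\notin A_B$. If the sample of a strategy misses $A_{B-i}$ after $i$ runs, then its next run ends in $A_{B-i-1}$ with probability less than $8\eta$. The strategy would therefore meet $A$ with probability at most $8\eta B=1/4$. Hence $x_0\in A_B$.

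For $0\le j<B$, let $\Pi_j=\sum_t\sum_{l\in\mathcal L_t}R_t(l,A_j)$. Since $(1-p)^{N_0}e^{N_0p}\le1$, the quantity

$$e^{N_0\Pi_j}\,\mathbf 1\{\text{no draw of Step 4 has fallen in }A_j\}$$

is a supermartingale as leaders are added. So, outside an event of probability at most $Be^{-2\eta N_0}\le\delta/2$, the final sample meets every $A_j$ for which finally $\Pi_j\ge2\eta$.

Assume this, and assume sound estimates and a regular stop. If the sample contains a point $x\in A_{j+1}\setminus A_j$, then $R_t(x,A_j)\ge8\eta$ for some $t$. Either $x$ became a leader at level $t$, or its excess was at most $6\eta$. In both cases $\Pi_j\ge2\eta$, so the sample meets $A_j$. Descending from $j=B-1$, we find that it meets $A_0$. □

Let us now bound the number of leaders. We show that all long runs at one level are nearly mixtures of the same $W$ distributions. Write

$$c_F(z,z')=k_s(z,z')\min\{F(z),F(z')\},\qquad \mathcal E_F(h)=\tfrac12\iint(h(z)-h(z'))^2c_F(z,z')\,dz\,dz'.$$

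The first lemma is a standard conductance estimate.

**LEMMA 1.** Let $G$ be log-concave and $s$-regular, and let $\bar h$ be the mean of $h$ under the probability measure $\mu\propto G$. Then $\int(h-\bar h)^2G\le2^{15}n^3s^{-2}\,\mathcal E_G(h)$.

**PROOF.** We use two published facts.

- If a log-concave probability measure $\mu$ lives on a convex body of Euclidean diameter $D$, which is partitioned into $S_1,S_2,S_3$ with $S_1$ and $S_2$ at Euclidean distance at least $d$, then $\mu(S_3)\ge(2d/D)\min\{\mu(S_1),\mu(S_2)\}$ [Lovász & Simonovits 1993].
- If the stationary flow of a reversible kernel out of every set $A$ with $\mu(A)\le1/2$ is at least $\Phi\mu(A)$, then its spectral gap is at least $\Phi^2/8$ [Lawler & Sokal 1988].

Given such a set $A$, let $S_1=\{z\in A:M(z,A^c)<1/4\}$ and $S_2=\{z\in A^c:M(z,A)<1/4\}$. By (3), these sets are at distance at least $s/(8n)$. If $\mu(S_1)\le\mu(A)/2$ or $\mu(S_2)\le\mu(A^c)/2$, the flow is at least $\mu(A)/8$. Otherwise it is at least $\mu(S_3)/8\ge s\mu(A)/(64n^{3/2})$. □

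The second lemma is the local stationarity principle of [Balasubramanian et al. 2022; Liu et al. 2024], adapted to our runs. Its combination with local Poincaré inequalities, as in Lemma 3, follows [Cheng et al. 2023].

**LEMMA 2.** Let $F$ be $s$-regular and $z\in S$. Let $u$ be the density of the end point of a run of length $\tau\ge1$ from $z$, conditioned on a move being accepted by time $\tau$. Then

$$\|R(z,\cdot)-u\|\le2e^{-\tau/2},\qquad \mathcal E_F\big(\sqrt{u/F}\big)\le\frac{n}{s\tau}.$$

**PROOF.** The first bound follows from (2). For the second we may assume $\int F=1$, so that $F\ge e^{-1/(8s)}$. The position after the first accepted move is independent of the time $\sigma$ of that move, and has a density $v_0\le\frac87s^{-n}$. Hence $\int v_0\log(v_0/F)\le2n/s$.

Let $v_r=v_0P^r$ and $\varphi=v_r/F$. From $(p-q)(\log p-\log q)\ge4(\sqrt p-\sqrt q)^2$ we obtain

$$-\frac{d}{dr}\int v_r\log\varphi=\tfrac12\iint(\varphi(z)-\varphi(z'))\log\frac{\varphi(z)}{\varphi(z')}\,c_F\ \ge\ 4\,\mathcal E_F(\sqrt\varphi).$$

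Thus $\int_0^\infty\mathcal E_F(\sqrt{v_r/F})\,dr\le n/s$. The density $u$ is an average, over $\sigma\le\tau$, of $\tau^{-1}\int_\tau^{2\tau}v_{r-\sigma}\,dr$. The result follows because $(\sqrt p-\sqrt q)^2$ is jointly convex. □

Define

$$\Delta(s,\tau)=2^{11}\sqrt{\frac{Wn^4}{s^3\tau}},$$

and note that $2e^{-\tau/2}\le2/\sqrt\tau\le\Delta(s,\tau)$.

**LEMMA 3.** Let $F$ be $s$-regular. Let $G_1,\dots,G_W$ be log-concave and $s$-regular, with $e^{-1}\max_iG_i\le F\le e\max_iG_i$. Partition $S$ into sets $D_i$ on which $G_i$ attains the maximum, discard the null sets, and let $\psi_i$ be the probability density proportional to $F\mathbf 1_{D_i}$. Then there are probability vectors $\alpha(z)$, measurable in $z$, such that

$$\Big\|R(z,\cdot)-\sum_i\alpha_i(z)\psi_i\Big\|\le\Delta(s,\tau)\qquad(z\in S).$$

**PROOF.** Take $u$ from Lemma 2. The function $h=\sqrt{u/F}$ is a unit vector of $L^2(F)$. Let $h_i>0$ be its mean with respect to $G_i$, and put $\tilde h=\sum_ih_i\mathbf 1_{D_i}$. Since $\mathcal E_{G_i}\le e\,\mathcal E_F$, Lemmas 1 and 2 give

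$$\int(h-\tilde h)^2F\le e\sum_i\int(h-h_i)^2G_i\le 2^{15}e^2\,\frac{Wn^4}{s^3\tau}.$$

Normalizing $\tilde h$ to a unit vector $\hat h$ at most doubles its distance to $h$. By the Cauchy–Schwarz inequality, $\|h^2F-\hat h^2F\|$ is at most twice the resulting distance. The density $\hat h^2F$ is a mixture of the $\psi_i$, and $4e\,2^{15/2}+2<2^{11}$. □

**THEOREM 2.** If C(W) holds, $\Delta(s,\tau)\le\varepsilon$, and all estimates are sharp, then the method stops regularly.

**PROOF.** Fix a level, apply Lemma 3 with $G_i=e^{-g_{t,i}}$, and put

$$C_i=\eta/W+\sum_{l\in\mathcal L_t}\alpha_i(l).$$

If $x$ reaches Step 4, its excess is greater than $2\eta$. Replacing the at most $K+1$ measures in (4) by their approximations changes the excess by at most $(K+1)\varepsilon=\eta$. Hence

$$\sum_i\Big(\alpha_i(x)-\sum_{l\in\mathcal L_t}\alpha_i(l)\Big)^+>\eta .$$

For some $i$ we therefore have $C_i<\alpha_i(x)\le1$, and adding $x$ would more than double $C_i$. For each $i$ this can occur at most $\lceil\log_2(W/\eta)\rceil$ times. So Step 4 is reached at most $K$ times at this level. □

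## 3. IMPLEMENTATION OF THE LINKAGE TEST

The excess compares distributions in $n$ dimensions whose densities are unknown, and we have assumed no separation between them. We shall encode the end point of a run as a long binary word, each letter of which reveals very little. It will turn out that the word retains the distribution of the end point, and that its probability can be estimated letter by letter. Such sequences of weak observations are a form of stochastic localization [Eldan 2013; El Alaoui & Montanari 2022].

Fix a level, and write $F=e^{-V_t}$ and $q_x=R_t(x,\cdot)$. Let $m$ be the smallest multiple of $n$ that is at least $(28n^2/(s\varepsilon))^2$, and put

$$s'=\frac{s}{8m},\qquad \ell=\frac{2^{26}Wn^4m^2}{s'^3\varepsilon^2},\qquad N=\Big\lceil\frac{8Wm^2}{\varepsilon^2}\Big\rceil,\qquad \tau_0=\frac ns\Big(\frac{108\,m\ell}{\varepsilon}\Big)^2. \tag{6}$$

The numbers $m,1/s',\ell,N,\tau_0$ are bounded by polynomials in $n,\Lambda,W,B$. From now on $\tau\ge\tau_0$, so that

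$$\Delta(s,\tau)\le\Delta(s',\ell)=\frac{\varepsilon}{4m}. \tag{7}$$

For $1\le j\le m$, let $c\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$, and put

$$b_j(1|z)=\frac{1+z_c}{3},\qquad b_j(0|z)=\frac{2-z_c}{3}.$$

For a binary word $\omega$ of length $j$, let $w_\omega(z)=\prod_{i\le j}b_i(\omega_i|z)$. The function $\log w_\omega$ is concave and $m$-Lipschitz, and the $w_\omega$ of a given length sum to 1. In particular, $Fw_\omega$ is $s'$-regular. Let $R_\omega$ be the run for $Fw_\omega$ with step $s'$ and length $\ell$.

The *signature* of a distribution $\nu$ is the random word $\theta\in\{0,1\}^m$ generated as follows. Draw $z_0$ from $\nu$. For $j=1,\dots,m$, draw $\theta_j$ from $b_j(\cdot|z_{j-1})$, and then draw $z_j$ from $R_{\theta_1\cdots\theta_j}(z_{j-1},\cdot)$. Let $p_\nu$ be the law of $\theta$. The map $\nu\mapsto p_\nu$ is given by a Markov kernel. We write $p_x$ when $\nu=q_x$.

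The next lemma says that this kernel can be almost inverted on all the $q_x$ at once. It does not use C(W). A related transfer of local stationarity to conditioned measures is made in [Liu et al. 2024].

**LEMMA 4.** There is a Markov kernel $\Gamma$ from $\{0,1\}^m$ to $S$ such that $\|p_x\Gamma-q_x\|\le\varepsilon$ for every $x\in S$.

**PROOF.** Take $u$ from Lemma 2 for the starting point $x$. Put $\varphi=u/F$ and

$$J_r=\iint|\varphi(z)-\varphi(z')|\,k_r(z,z')\min\{F(z),F(z')\}\,dz\,dz'\qquad(r=s,s').$$

Factoring $\varphi(z)-\varphi(z')$ as a difference of squares and applying the Cauchy–Schwarz inequality gives

$$J_s\le2\sqrt{2\,\mathcal E_F(\sqrt\varphi)}\le3\sqrt{n/(s\tau)}.$$

If $|z-z'|\le s'$, then (3) and the triangle inequality yield

$$\tfrac12|\varphi(z)-\varphi(z')|\le\int|\varphi(z)-\varphi(w)|\,a(z,w)\,dw+\int|\varphi(z')-\varphi(w)|\,a(z',w)\,dw .$$

Integrating against $k_{s'}(z,z')\min\{F(z),F(z')\}$, we obtain $J_{s'}\le4J_s$.

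One Metropolis step for a function $G$ changes the density $\varphi G$ at $z'$ by $\int(\varphi(z)-\varphi(z'))c_G(z,z')\,dz$. A walk of duration $r$ changes it in norm by at most $r$ times as much as one step. For words of a fixed length,

$$\sum_\omega\min\{Fw_\omega(z),Fw_\omega(z')\}\le\min\{F(z),F(z')\}.$$

Consequently,

$$\sum_\omega\|(uw_\omega)R_\omega-uw_\omega\|\le2\ell J_{s'}\le8\ell J_s.$$

By induction on $j$, the joint law of $(\theta_1\cdots\theta_j,z_j)$ for $\nu=u$ is within $8j\ell J_s$ of the law with density $u(z)w_\omega(z)$. Hence $p_u$ is within $8m\ell J_s$ of $\bar p(\theta)=\int uw_\theta$.

Under $\bar p$, the letters are independent observations of a single point $z$ drawn from $u$. Let $\hat z_c(\theta)$ be three times the mean of the $m/n$ letters belonging to coordinate $c$, minus 1, truncated to $[0,1]$. Summing variances over the coordinates gives $\mathbb E|\hat z-z|\le3n/(2\sqrt m)$. Define $\Gamma(\theta,\cdot)=P^\ell(\hat z(\theta),\cdot)$, where $P$ is the walk for $F$ with step $s$.

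Couple the walks from $z$ and $\hat z$ so that they jump together to $w$ at rate $\min\{a(z,w),a(\hat z,w)\}$, and separately at the remaining rates. By (2), the first jump occurs at rate at least $7/8$, and it fails to be a joint one with probability at most $\frac{16}7n|z-\hat z|/s$. Therefore

$$\|\bar p\,\Gamma-uP^\ell\|\le2e^{-\ell/2}+\frac{7n^2}{s\sqrt m}.$$

Since also $\|uP^\ell-u\|\le\ell J_s$, we conclude that

$$\|p_x\Gamma-q_x\|\le4e^{-\tau/2}+27m\ell\sqrt{\frac n{s\tau}}+2e^{-\ell/2}+\frac{7n^2}{s\sqrt m}.$$

By the choice of $m$, (6) and (7), each term is at most $\varepsilon/4$. □

To estimate $p_\nu(\theta)$ we use a particle filter.

**Procedure A** (input: a distribution $\nu$ and a word $\theta$)

- **Step A1.** Draw $N$ particles independently from $\nu$. Set $Z:=1$ and $j:=1$.
- **Step A2.** Multiply $Z$ by the average of $b_j(\theta_j|z)$ over the particles $z$.
- **Step A3.** Generate $N$ new particles independently. Each is obtained by choosing an old particle $z$ with probability proportional to $b_j(\theta_j|z)$ and drawing from $R_{\theta_1\cdots\theta_j}(z,\cdot)$.
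- **Step A4.** If $j=m$, return $Z_\nu(\theta):=Z$. Otherwise increase $j$ by 1 and go to Step A2.

The unbiasedness asserted below is classical [Del Moral 2004]. The essential point is that the error, summed over all words, grows only linearly with $m$.

**LEMMA 5.** For every $\nu$ and $\theta$ we have $\mathbb EZ_\nu(\theta)=p_\nu(\theta)$. If C(W) holds, then

$$\sum_\theta\mathbb E\,|Z_\nu(\theta)-p_\nu(\theta)|\le\varepsilon .$$

**PROOF.** Write $\theta=\omega\omega'$, where $\omega$ has length $j$. Let $\hat\nu_j$ be the empirical measure of generation $j$, and let $\nu_j$ be the law from which that generation is drawn, with $\nu_0=\nu$. Let $Z_j(\omega)$ be the product of the first $j$ factors. These objects do not depend on $\omega'$.

Let $(\zeta U_\omega)(\omega')$ be the probability that the signature continues with $\omega'$, if it starts with $\omega$ and $z_j$ has law $\zeta$. Put

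$$H_j(\theta)=Z_j(\omega)\,(\hat\nu_jU_\omega)(\omega'),\qquad H_{-1}(\theta)=p_\nu(\theta).$$

Steps A2 and A3 imply that $H_{j-1}(\theta)=Z_j(\omega)\,(\nu_jU_\omega)(\omega')$. Thus $H_j$ is a martingale, and $H_{m-1}=H_m=Z_\nu(\theta)$. This proves unbiasedness. Applied to shorter words, it also shows that $\sum_\omega\mathbb EZ_j(\omega)=1$.

For $j<m$, the Markov kernel $U_\omega$ factors through the kernel

$$Q_\omega(z;\,i,dz')=b_{j+1}(i|z)\,R_{\omega i}(z,dz'),\qquad i\in\{0,1\}.$$

Hence

$$\sum_{\omega'}|H_j(\omega\omega')-H_{j-1}(\omega\omega')|\le Z_j(\omega)\,\|(\hat\nu_j-\nu_j)Q_\omega\|. \tag{8}$$

Under C(W), Lemma 3 applies to $Fw_{\omega i}$, because multiplying the pieces by $w_{\omega i}$ leaves them log-concave and $s'$-regular. So $Q_\omega(z;\cdot)$ is within $\Delta(s',\ell)$ of a mixture of $2W$ fixed distributions, with weights $\kappa_r(z)$, say. Given the earlier generations, the expected norm in (8) is therefore at most

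$$2\Delta(s',\ell)+\sum_{r=1}^{2W}\Big(\frac1N\int\kappa_r\,d\nu_j\Big)^{1/2}\le\frac{\varepsilon}{2m}+\sqrt{\frac{2W}N}\le\frac\varepsilon m.$$

The factor $Z_j(\omega)$ is determined by those generations. Take expectations in (8), and sum over $\omega$ and over $j=0,\dots,m-1$. □

Procedure A can also *generate* its own word. Just before Step A2, it then draws $\theta_j$ according to the particle average of $b_j(\cdot|z)$. The probability of each letter is exactly the factor by which $Z$ is multiplied. Hence the pair $(\theta,Z)$ so generated satisfies, for bounded $\Psi$,

$$\mathbb E\,\Psi(\theta,Z)=\sum_\theta\mathbb E\big[Z_\nu(\theta)\,\Psi(\theta,Z_\nu(\theta))\big]. \tag{9}$$

**Procedure B** (input: a point $x$ and a list $\mathcal L$)

- **Step B1.** Let Procedure A generate $(\theta,Z)$ from $\nu=q_x$.
- **Step B2.** For each $l\in\mathcal L$, apply Procedure A independently to $q_l$ and this word $\theta$, obtaining $Z_l$.
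- **Step B3.** Return $Y=\big(1-Z^{-1}\sum_lZ_l\big)^+$.

The statistic $1-Y$ is modelled on the acceptance probability of particle Markov chain methods [Andrieu et al. 2010].

**THEOREM 3.** Let $\tau\ge\tau_0$, and let $\mathcal L$ have at most $K$ elements. Then $\operatorname{exc}_t(x,\mathcal L)\le\mathbb EY+\eta$. If C(W) holds, then also $\mathbb EY\le\operatorname{exc}_t(x,\mathcal L)+\eta$.

**PROOF.** By (9),

$$\mathbb EY=\sum_\theta\mathbb E\Big(Z_{q_x}(\theta)-\sum_lZ_{q_l}(\theta)\Big)^+ .$$

Let $d=\|(p_x-\sum_lp_l)^+\|$. Unbiasedness and Jensen's inequality give $\mathbb EY\ge d$. Under C(W), Lemma 5 gives $\mathbb EY\le d+(K+1)\varepsilon=d+\eta$.

A Markov kernel cannot increase the mass of the positive part of a signed measure. Applied to the signature kernel, this gives $d\le\operatorname{exc}_t(x,\mathcal L)$. Applied to $\Gamma$, and combined with Lemma 4, it gives $\operatorname{exc}_t(x,\mathcal L)\le d+\eta$. □

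The method needs at most $N_2=T(1+TKN_0)$ estimates. We let each $\hat E$ be the mean of

$$N_1=\big\lceil\log(4N_2/\delta)/(2\eta^2)\big\rceil$$

fresh independent copies of $Y$. This completes the implementation.

**THEOREM 4.** Let the levels be $\Lambda$-Lipschitz, and let $\tau\ge\tau_0$, with $\tau_0$ given by (6). Let $A$ be a set that some $B$-strategy, using runs of length $\tau$, meets with probability at least $1/2$. Then Multi Level Likelihood Linkage has the following properties.

(a) Its expected number of evaluations and arithmetic operations is at most $\tau$ times a polynomial in $n,\Lambda,W,T,B$ and $\log(1/\delta)$. It selects at most $W\lceil\log_2(32WB)\rceil$ leaders per level.

(b) The probability that it stops regularly with a sample that misses $A$ is at most $\delta$.

(c) If C(W) holds, then with probability at least $1-\delta$ it stops regularly and its sample meets $A$.

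**PROOF.** Apart from at most $TKN_0$ runs in Step 4, the work consists of at most $N_1N_2(K+1)$ calls of Procedure A. Each call performs $N$ runs of length $\tau$ and $Nm$ runs of length $\ell$. This proves (a).

Since $0\le Y\le1$, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, every $\hat E$ is within $\eta$ of its conditional expectation. By Theorem 3, all estimates are then sound, and under C(W) they are also sharp. Parts (b) and (c) follow from Theorems 1 and 2 and from (7). □

With $A=\{f\le y\}$, part (b) is a stopping guarantee for a fully adaptive sample, and it needs no convexity.

Ordinary local searches can be included as well. Suppose that the end point of a run at level $t$ is passed through a fixed procedure before it joins the sample, both in the method and in the strategies. A Markov kernel cannot increase the excess, so the proof of Theorem 1 is unchanged. Theorem 4 then holds with at most $TKN_0$ calls of these procedures, a bound in which $n$ does not occur.

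## 4. COMPARISON WITH OTHER METHODS

We first give a geometric condition under which a good strategy exists. Assume C(W), and put $G_{t,i}=e^{-g_{t,i}}$. We call the probability density proportional to $G_{t,i}$ a *well*. For a set $I$ of indices, let $G_{t,I}=\max_{i\in I}G_{t,i}$, with $G_{t,\emptyset}=0$. The well $(t,i)$ is *$(\rho,\lambda)$-sheltered* if some $I\ni i$ satisfies

$$\int G_{t,i}\ge\rho\int G_{t,I},\qquad \int\min\{G_{t,I},G_{t,I^c}\}\le\lambda\int G_{t,i}. \tag{10}$$

If $I$ contains all indices, (10) is a persistence condition of the kind mentioned in Section 1. For a smaller group $I$, the wells outside it may be arbitrarily much heavier.

A *$(\rho,\lambda)$-chain* is a sequence $\mu_1,\dots,\mu_J$ of $(\rho,\lambda)$-sheltered wells with $\int\min\{\mu_j,\mu_{j+1}\}\ge\rho$, whose first well has $V_t=g_{t,i}=0$.

**THEOREM 5.** Let C(W) hold, and let $\mu_1,\dots,\mu_J$ be a $(\rho,\lambda)$-chain with $\mu_J(A)\ge\rho$. If $B\ge500J/\rho^3$, $\tau\ge\tau_0$ and $\lambda\le\rho/(80\tau)$, then the sample of the method meets $A$ with probability at least $1-\delta$.

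**PROOF.** Consider one well $\mu$ of the chain, and drop the index $t$. Scale $F$ and all $G_i$ by a common factor, so that the piece $G$ of this well has integral 1. Put

$$v(x)=\int R(x,dz)\,\frac{G(z)}{F(z)},$$

and call $x$ *good* for $\mu$ if $v(x)\ge\rho^2/22$.

We first show that the set $U$ of points that are not good has $\mu(U)<\rho/2$. Let $E=\{G_I\ge G_{I^c}\}$. By (10), $\int_EF\le e/\rho$ and $\mu(E^c)\le\lambda$. At points of $E$ within distance $s$ of $E^c$, regularity gives $F\le e^{5/4}\min\{G_I,G_{I^c}\}$. A walk started from $\mu$ has density at most $eF$ at all times, so it leaves $E$ at a rate of at most $e^{9/4}\lambda$. Hence

$$\mu R(E^c)\le20\tau\lambda\le\rho/4.$$

The operator $R$ is self-adjoint and positive semidefinite on $L^2(F)$, since each $P^r$ is. Suppose that $\mu(U)\ge\rho/2$, and put $\chi=\mathbf 1_UG/F$. Then

$$\frac{\mu(U)^2}4\le\langle R\chi,\mathbf 1_E\rangle^2\le\langle R\chi,\chi\rangle\,\langle R\mathbf 1_E,\mathbf 1_E\rangle\le\frac{\rho^2\mu(U)}{22}\cdot\frac e\rho .$$

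This contradicts $\mu(U)\ge\rho/2$, because $4e<11$.

Next, let $x$ be good and let $\mu(A')\ge\rho/2$. Take $u$ from Lemma 2, and put $h=\sqrt{u/F}$. By (5) and (7), $\Delta:=\Delta(s,\tau)\le\rho^3/1000$. Thus $\int h^2G\ge v(x)-e\Delta\ge\rho^2/25$. By Lemmas 1 and 2, $h$ is within $\Delta$ of its mean in $L^2(G)$. It follows that

$$\Big(\int_{A'}h^2G\Big)^{1/2}\ge\frac\rho5\sqrt{\frac\rho2}-2\Delta\ge\frac{\rho^{3/2}}8 ,$$

and therefore

$$R(x,A')\ge\frac{\rho^3}{64e}-\Delta\ge\frac{\rho^3}{250}. \tag{11}$$

Every point is good for $\mu_1$. By the overlap condition, the points that are good for $\mu_{j+1}$ have $\mu_j$-measure at least $\rho/2$. Now consider the following strategy. From a point that is good for $\mu_j$, it repeats runs at the level of $\mu_j$ until it obtains a point that is good for $\mu_{j+1}$, or a point of $A$ if $j=J$. By (11), it needs at most $250J/\rho^3$ runs in expectation. It therefore succeeds within $B$ runs with probability at least $1/2$, and Theorem 4 applies. □

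**COROLLARY.** Let $f=\min\{f_1,\dots,f_W\}$ with convex $L$-Lipschitz pieces, and let $f_1$ attain the global minimum $f^*$. Let $\xi>0$ and $0<\rho\le1/3$. Take

$$T=1+\lceil2nL/\xi\rceil,\qquad V_t=(t-1)f/L,\qquad B=\lceil500T/\rho^3\rceil,\qquad \tau=\tau_0.$$

Suppose that the well of $f_1$ is $(\rho,\rho/(80\tau_0))$-sheltered at every level. Then the method finds a point with $f\le f^*+\xi$ with probability at least $1-\delta$, at an expected cost polynomial in $n,W,L/\xi,1/\rho$ and $\log(1/\delta)$.

**PROOF.** Here $\Lambda=T-1$. The ratio of successive wells of $f_1$ is at least $1/e$, so they form a chain. Contracting $S$ towards a minimizer of $f_1$ shows that $\beta^n\int e^{-\beta(f_1-f^*)}$ is nondecreasing in $\beta$. Hence the mean of $f_1-f^*$ under the density proportional to $e^{-\beta f_1}$ is at most $n/\beta$ (cf. [Kalai & Vempala 2006]). The last well therefore gives mass at least $1/2$ to $\{f\le f^*+\xi\}$. □

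Let us now exhibit an exponential gain. Let $n$ be a multiple of 4, and put $y_t=2-t/n$. Define $\bar f_0=0$ and, for $1\le k\le n$,

$$\bar f_k(x)=\max_{c\le k}2y_c(1-x_c),\qquad f_k(x)=\max\{\bar f_{k-1}(x),\,2y_kx_k,\,1/2\}.$$

Let $f=\min\{f_1,\dots,f_n,\bar f_n\}$. Its global minimum is 0, attained at $(1,\dots,1)$. We use the levels $V_t=n^5(f-y_t)^+$ for $t=1,\dots,T=7n/4$, so that $W=n+1$ and $\Lambda=4n^5$. Let $x_0$ be the centre of $S$, let $B=500\cdot220^3\,T$, and let $\tau=\tau_0$.

**THEOREM 6.** For this function and all sufficiently large $n$, the following statements hold.

(a) A projected subgradient search from a uniform point reaches $\{f<1/2\}$ with probability at most $2^{-n}$, whatever its step sizes. Hence Multistart and Multi Level Single Linkage need exponentially large samples with such a search.

(b) At every level with $y_t\ge1/2$, the cube $[1/2,1]^n\supset\{f<1/2\}$ has Gibbs probability at most $8\cdot2^{-n}$.

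(c) Annealing from $x_0$, with one run at each of the levels $1,\dots,T$ in turn, ends in $\{f<1/2\}$ with probability $O(n2^{-n})$.

(d) Multi Level Likelihood Linkage finds a point with $f\le1/4$ with probability at least $1-\delta$, at an expected cost polynomial in $n$ and $\log(1/\delta)$.

**PROOF.** (a) If $x_c\le1/2$, then every piece after $f_c$ is at least $\max\{\bar f_{c-1},y_c\}\ge f_c$. On this half of $S$ we thus have $f=\min\{f_1,\dots,f_c\}$, which is at least $1/2$ and nondecreasing in $x_c$. A coordinate below $1/2$ is therefore never increased.

(b) These levels are nonnegative and vanish on $\{x_1\le1/8\}$.

(d) Fix $t$ and put $k=\min\{t-1,n\}$. We claim that

$$V_t=n^5\big(\min\{f_1,\dots,f_k,\bar f_k\}-y_t\big)^+. \tag{12}$$

For $k=n$ this is the definition. For $k<n$, the function $\min\{f_{k+1},\dots,f_n,\bar f_n\}$ lies between $\bar f_k$ and $\max\{\bar f_k,y_t\}$. To see the upper bound, take the first $c>k$ with $x_c\le1/2$, or take $\bar f_n$ if there is none.

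We use the $k+1$ pieces of (12) in C(W). Let $G_t$ be the function $e^{-g}$ for the piece $\bar f_k$, and let $\mu_t$ be its well. We have $G_t=1$ on the box $C_t=\{\bar f_k\le y_t\}$, whose volume is $\prod_{c\le k}y_t/(2y_c)\ge16^{-n}$.

Since $\max\{2y_cx_c,2y_c(1-x_c)\}\ge y_c$, the maximum of any two of $f_1,\dots,f_k,\bar f_k$ is at least $y_k\ge y_t+1/n$. So $\mu_t$ is sheltered in a group of its own, with $\lambda=16^ne^{-n^4}$. Furthermore, $y_t\ge1/4$ gives

$$\int G_t\le\operatorname{vol}(C_t)\int_0^\infty n^5e^{-n^5r}(1+4r)^n\,dr\le2\operatorname{vol}(C_t).$$

Also $C_{t+1}\subset C_t$, with a volume ratio of at least $\frac12(1+4/n)^{-n}\ge e^{-4}/2$. Successive wells thus overlap by at least $e^{-4}/4>1/220$. Finally, $V_1=0$ and $\mu_T(f\le1/4)\ge1/2$. Theorem 5 applies with $\rho=1/220$, since $\tau_0$ is polynomial in $n$.

(c) We first exclude two unlikely events.

At a level $t\le n+1$, the pieces of (12) vanish on disjoint boxes, each of volume at least $16^{-n}$. The densities $\psi_i$ of Lemma 3 therefore give mass at most $16^ne^{-n^2}$ to $\{V_t>n^2\}$. By (7), $\Delta(s,\tau/(2n))\le1/4$. From any point, the walk thus visits $\{V_t\le n^2\}$ within time $\tau/n$ with probability at least $1/2$. The probability that the run at level $t$ makes no such visit is at most $2^{-n}$.

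A walk started at $z$ has density at most $2s^{-n}F/F(z)$ after its first accepted move, and hence after every later step. So the probability that it raises $V_t$ above $V_t(z)+n^2$ within time $2\tau$ is at most $6\tau s^{-n}e^{-n^2}$. We apply this at the start of each run and at the first of the visits just mentioned. Outside an event of probability $O(n2^{-n})$, we obtain for every $c\le n$ that

$$f\le y_{c+1}+(T+1)n^2/n^5\le y_{c+1}+2/n^2\quad\text{from the end of run }c+1\text{ onwards}. \tag{13}$$

A step that leaves the set $\{\min_{i\le c}x_i\le1/2\}$ arrives at a point with $f\ge y_c-4s$, which (13) forbids. Since $f\ge1/2$ on this set, success requires that $x_c>1/2$ at the end of run $c+1$, for every $c$. By (12), the levels $V_1,\dots,V_{c+1}$ are invariant under $x_c\mapsto1-x_c$, and so is $x_0$. Each of these $n$ events thus has probability at most $1/2$, given the earlier ones. □

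We conclude with some limitations. The polynomials arising from (6) have high degree. We have not tried to reduce them, and we report no numerical experiments. The accuracy $\xi$ enters the cost polynomially, whereas a logarithmic dependence would be desirable. Finally, C(W) is stronger than a bound on the number of deep local minima. In Theorem 4 it is used only through the conclusion of Lemma 3 for the functions $Fw_\omega$, so the theorem extends to any other class for which that conclusion can be established.
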